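# Exact asymptotic minimaxity of kernel estimates of a density at a point, on logarithmic average

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We consider estimating the value at 0 of a density on $\mathbb R^d$ of known Hölder smoothness $\beta$. The density is held fixed, the normalized mean square error is averaged over sample sizes $n$ with weights $1/n$, and roughness is measured by a mean square over scales. In this setting we find the minimax constant among all estimates in closed form, for every $\beta$ and $d$. It is attained by a linear estimate with an explicit kernel. It is also attained, without knowledge of the height or roughness of the density, by a combination of plug-in kernel estimates. For densities on the line with bounded second derivative the constant is about 0.3347, against 0.4364 for Epanechnikov's kernel.

*Key words:* Kernel estimator, exact minimax constant, plug-in bandwidth, Mellin transform, superefficiency.

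**RÉSUMÉ.** — Pour l'estimation en un point d'une densité de régularité connue, on calcule la constante minimax exacte lorsque le risque quadratique est pris en moyenne logarithmique sur les tailles d'échantillon et la rugosité en moyenne quadratique sur les échelles. Un noyau explicite atteint cette constante.

*Classification A.M.S.:* 62 G 05, 62 G 20, 62 C 20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. For an estimate $f_n$ of $f(0)$ write $R(f,f_n)=E_f(f_n-f(0))^2$. Kernel estimates will be taken in the form

$$\hat f_h=(nh^d)^{-1}\sum_{i=1}^n\chi(X_i)K(X_i/h).\tag{1.1}$$

Here $\chi$ is a fixed smooth radial function with values in $[0,1]$, equal to 1 near 0 and supported in the open unit ball. It has no effect if $K$ has compact support and $h$ is small.

Suppose that $d=1$, that $f''$ is continuous and that $f(0)f''(0)\ne0$. A second order kernel with the best bandwidth then gives

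$$n^{4/5}R(f,\hat f_h)\to C(K)\,f(0)^{4/5}|f''(0)|^{2/5}.\tag{1.2}$$

Woodroofe [15] obtained the same limit with a bandwidth computed from the data. Among nonnegative kernels the smallest $C(K)$ is Epanechnikov's, about 0.4364.

How far can (1.2) be improved for all densities with bounded second derivative at once? The rate cannot be improved (Farrell [8]). Bretagnolle and Mielniczuk [3] showed that no estimate beats a truncated plug-in estimate by a fixed factor throughout this family. Their conclusion holds for many kernels, so it identifies neither a best kernel nor a best constant.

The usual way to define a best constant is to take the worst density in a ball, separately for each $n$. The best linear estimate can then be found (Sacks and Ylvisaker [14]). It is not minimax (Sacks and Strawderman [13]), although it is within a factor $5/4$ (Donoho and Liu [7]). The recent bounds of Young [16] for regression become exact as $d\to\infty$. We know of no explicit value in a fixed dimension.

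We keep the density fixed, as in (1.2), and show that the question then has an exact answer. Put

$$\tau=\frac1{2\beta+d},\qquad \alpha=d\tau,\qquad r=2\beta\tau=1-\alpha .$$

When $f''$ is merely bounded, neither the limit in (1.2) nor $f''(0)$ need exist. We replace both by logarithmic means. For a sequence of estimates let

$$A_N(f,f_n)=\frac1{\log N}\sum_{n\le N}\frac{n^rR(f,f_n)}{n},\qquad A(f,f_n)=\limsup_N A_N(f,f_n).$$

Thus $A=\lim n^rR$ whenever this limit exists, and $A\le\limsup n^rR$ always.

Fix $\beta>0$ and an integer $0\le k\le\beta$. Let $\mathscr F$ be the family of bounded densities which equal $P+g$ on the unit ball, where $P$ is a polynomial of degree less than $\beta$ and, for some bounded measurable $\gamma$ and all unit vectors $e$,

$$g(\rho e)=\rho^\beta\gamma(\rho e)\quad(k=0),\qquad g(\rho e)=\int_0^\rho\frac{(\rho-t)^{k-1}}{(k-1)!}\,t^{\beta-k}\gamma(te)\,dt\quad(k\ge1).\tag{1.3}$$

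So $\gamma$ is $|x|^{k-\beta}$ times the $k$-th radial derivative of the Taylor remainder. We write $f\in\mathscr F(M)$ if $f$, $\gamma$ and the coefficients of $P$ are bounded by $M$. Let $S$ be the area of the unit sphere ($S=2$ if $d=1$), and put

$$L_U(f)^2=\frac1{SU}\int_{e^{-U}<|x|<1}\gamma(x)^2\frac{dx}{|x|^d},\qquad L(f)=\limsup_{U\to\infty}L_U(f).$$

For $d=1$ and $\beta=k=2$ we have $\gamma=f''$, and $L(f)=|f''(0)|$ if $f''$ is continuous.

We shall prove that

$$\min_{(f_n)}\ \sup_{f\in\mathscr F,\ f(0)L(f)>0}\ \frac{A(f,f_n)}{f(0)^rL(f)^{2\alpha}}=C_*,\tag{1.4}$$

where the minimum is over all sequences of estimates. With $\Lambda$ denoting the set of even integers in $(0,\beta)$, the constant is

$$C_*=\alpha^{-\alpha}\Big(\frac{\sin\pi\alpha}{\pi\tau S}\Big)^{r}e^{2\int_0^\alpha\log(2\sin\pi t)\,dt}\prod_{l\in\Lambda}\Big(\frac{\sin\pi\tau(l+d)}{\sin\pi\tau l}\Big)^2\prod_{j=0}^{k-1}\Big(\frac{\tau^\alpha\,\Gamma(1-\alpha-j\tau)}{\Gamma(1-j\tau)}\Big)^2.\tag{1.5}$$

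For $d=1$ and $\beta=k=2$ this gives $C_*\approx0.3347$. In the sense of (1.4), Epanechnikov's constant can therefore be lowered by about 23 per cent over the whole family, and no further. When bounds on $f(0)$ and $L(f)$ are given, a linear estimate is exactly minimax. This is a pointwise counterpart of Pinsker's theorem [11] on integrated risk, with dilations in place of translations.

As in [3], the lower bound comes from an information inequality in the direction of the kernel itself. We write the kernel as a superposition of dilates of one function, and give these dilates independent random coefficients. The resulting random density does not depend on $n$, and contains the required direction at every sample size.

*Note.* — For $k=0$ and $\beta\le2$, the analytic extremal problem behind Section 2 is equivalent to one that arose in spectral theory [10]. Carvalho Corso and Ried [6] solved it through a three lines problem; see also [5]. We claim no novelty for that extremal problem. The formulae needed here, for all $\beta$ and $k$, are verified directly below. Lower bounds on cumulative risks at almost every parameter go back to Rissanen [12]; see also [2].

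## 2. THE CONSTRUCTION

Fix $\eta>0$ such that $[\beta-\eta,\beta)$ contains no integer. In particular $\eta<\min(1,\beta)$ and $\beta-\eta>k-1$. We write $s=\sigma+i\omega$ and work in the strip $-d-\eta\le\sigma\le\beta+\eta$. Integration upwards along a vertical line is denoted by $\int_{(\sigma)}$, and the $L^2$ norm by $\|\cdot\|$. The letter $C$ stands for constants which may depend on $M$ and other fixed parameters.

For $|\operatorname{Re}w|<1$ put $G(w)=\int_0^w\pi z\cot\pi z\,dz$. This function is odd, and

$$G(w)+G(1-w)=\log(2\sin\pi w)\qquad(0<\operatorname{Re}w<1),\tag{2.1}$$

since the two sides have the same derivative and agree at $1/2$. Define

$$p(s)=\prod_{j=0}^{k-1}(s-j),\qquad H(s)=e^{G(\tau s)+G(\tau(s+d))},$$

$$Q(s)=\prod_{l\in\Lambda}\frac{\sin\pi\tau(s-l)}{\sin\pi\tau(s+l+d)}\ \prod_{j=0}^{k-1}\frac{\tau^{-\tau(2s+d)}\,\Gamma(1+\tau(s-j))}{\Gamma(1-\tau(s+j+d))},\qquad\Omega=HQ .$$

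These functions are analytic in the strip and real on the real axis. There $H$ has no zeros, and $Q$ has simple zeros at $\Lambda$ and no others. We need three further properties.

(*a*) By inspection, $\Omega(s)\Omega(-s-d)=1$. Hence $|\Omega|=1$ on $\sigma=-d/2$.

(*b*) On $\sigma=\beta$ we have $\tau(s+d)=1-\tau\bar s$. By (2.1) and $\Gamma(1+z)=z\Gamma(z)$, on this line

$$|H(s)|=2|\sin\pi\tau s|=2|\sin\pi\tau(s+d)|,\qquad|Q(s)|=|p(s)|.$$

(*c*) As $|\omega|\to\infty$, uniformly in the strip,

$$|H(s)|\asymp e^{\pi\tau^2(2\sigma+d)|\omega|},\qquad|Q(s)|\asymp|\omega|^{k\tau(2\sigma+d)} .$$

Indeed $\cot\pi(x+iy)\to\mp i$ exponentially fast as $y\to\pm\infty$, so $\operatorname{Re}G(x+iy)=\pi x|y|+O(1)$. The estimate of $Q$ follows from Stirling's formula.

We shall also use the elementary integral

$$\int_{\mathbb R}\frac{d\omega}{|\sin\pi\tau(x+i\omega)|^2}=\frac{2(1-2\tau x)}{\tau\sin2\pi\tau x}\qquad(0<2\tau x<1).\tag{2.2}$$

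Put $\kappa=\sin\pi\alpha/\Omega(0)$. For $\varepsilon\ge0$ and $-d<\sigma<\beta$ define

$$\tilde K_\varepsilon(s)=\frac{\kappa\,\Omega(s)\,e^{\varepsilon s^2}}{\sin\pi\tau(s+d)},\qquad K_\varepsilon(x)=\frac1{2\pi iS}\int_{(\sigma)}\tilde K_\varepsilon(s)|x|^{-s-d}\,ds.\tag{2.3}$$

Let $V_\varepsilon=\|K_\varepsilon\|^2$ and $B_\varepsilon=2|\kappa|e^{\varepsilon\beta^2}$. We omit the index when $\varepsilon=0$. The optimal kernel will be $K=K_0$.

**LEMMA 1.** — *The kernel $K_\varepsilon$ is real, bounded and continuous. It satisfies*

$$\int\big(|K_\varepsilon|+|x||\nabla K_\varepsilon|\big)|x|^\sigma dx<\infty\tag{2.4}$$

*for $0\le\sigma<\beta$, and also for $\sigma=\beta$ if $\varepsilon>0$. For every polynomial $P$ of degree less than $\beta$, $\int K_\varepsilon P=P(0)$. Moreover $V_\varepsilon\to V$ as $\varepsilon\to0$, and*

$$V=rK(0),\qquad C_*=(V/r)^r(B^2/\alpha)^\alpha.\tag{2.5}$$

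*Proof.* — By (*c*), $\tilde K_\varepsilon$ decreases at least exponentially on vertical lines with $\sigma<\beta$, and on all lines of the strip if $\varepsilon>0$. So the line in (2.3) can be moved, and

$$|K_\varepsilon(x)|+|x||\nabla K_\varepsilon(x)|\le C_\sigma|x|^{-\sigma-d}$$

for each such $\sigma>-d$. This gives (2.4).

By Mellin inversion, $\int K_\varepsilon|x|^sdx=\tilde K_\varepsilon(s)$. This equals 1 at $s=0$ and vanishes on $\Lambda$. As $K_\varepsilon$ is radial, the assertion on polynomials follows.

Moving the line to $\sigma=-d-\eta$ crosses only the pole at $-d$. Hence $K_\varepsilon$ is continuous at 0, and by (*a*)

$$K(0)=\frac{\kappa}{\pi\tau S\,\Omega(0)}=\frac{\kappa^2}{\pi\tau S\sin\pi\alpha}.\tag{2.6}$$

Plancherel's formula gives $V_\varepsilon=(2\pi S)^{-1}\int|\tilde K_\varepsilon(-d/2+i\omega)|^2d\omega$, so $V_\varepsilon\to V$. Using (*a*) and (2.2) with $x=d/2$, we get $V=rK(0)$. Consequently

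$$(V/r)^r(B^2/\alpha)^\alpha=\alpha^{-\alpha}\Big(\frac{\sin\pi\alpha}{\pi\tau S}\Big)^r\frac{(2\sin\pi\alpha)^{2\alpha}}{e^{2G(\alpha)}Q(0)^2}.$$

This is (1.5), because $G(\alpha)=\alpha\log(2\sin\pi\alpha)-\int_0^\alpha\log(2\sin\pi t)\,dt$. □

The next lemma controls the bias.

**LEMMA 2.** — *Use $K_\varepsilon$ in (1.1), and put $\Theta(u)=e^{\beta u}\big(E_f\hat f_{e^{-u}}-f(0)\big)$. Uniformly on $\mathscr F(M)$,*

$$\frac1U\int_0^U\Theta(u)^2du\le B_\varepsilon^2L_U(f)^2+o(1)\qquad(U\to\infty),$$

*and $|\Theta|+|\Theta'|\le Ce^{\eta u}$. If $\varepsilon>0$, then also $|\Theta|+|\Theta'|\le C$.*

*Proof.* — By Leibniz's rule, $\chi f-P$ has the form (1.3) on all of $\mathbb R^d$, with a bounded function $\gamma$ that is unchanged near 0. Let $\bar g(\rho)$ and $\bar\gamma(\rho)$ be the spherical means of $\chi f-P$ and of this function. Since $\chi f=0$ outside the unit ball,

$$|\bar\gamma(\rho)|\le C\min(1,\rho^{-\eta}),\qquad|\bar g(\rho)|\le C\min(\rho^\beta,\rho^{\beta-\eta}).$$

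By Lemma 1 the bias is $b(h)=h^{-d}\int K_\varepsilon(x/h)\bar g(|x|)\,dx$. The bounds on $\Theta$ and $\Theta'$ now follow from (2.4).

Write $\bar\gamma=\gamma_1+\gamma_2$ with $\gamma_1=\bar\gamma\,1_{\{\rho>e^{-U}\}}$. Split $\bar g=g_1+g_2$ and $b=b_1+b_2$ accordingly. We have $|\gamma_2|\le Ce^{-\eta U}\rho^{-\eta}$, so $|g_2|\le Ce^{-\eta U}\rho^{\beta-\eta}$ and $|b_2(h)|\le Ce^{-\eta U}h^{\beta-\eta}$. Therefore

$$\int_{e^{-U}}^1h^{-2\beta}b_2(h)^2\,\frac{dh}h\le C.$$

Now let $\beta-\eta<\sigma<\beta$. The function $h^{-\sigma}b_1(h)$ is obtained from $\rho^{\beta-\sigma}\gamma_1(\rho)$ by two multiplicative convolutions with finite measures. The first is (1.3). It has multiplier $1/p(\sigma+i\omega)$, since for $k\ge1$

$$\int_0^1\frac{(1-v)^{k-1}}{(k-1)!}\,v^{s-k}dv=\frac1{p(s)}.$$

The second has multiplier $\tilde K_\varepsilon(\sigma+i\omega)$. By Plancherel's formula,

$$\int_0^\infty h^{-2\sigma}b_1^2\,\frac{dh}h\le\sup_{\operatorname{Re}s=\sigma}\Big|\frac{\tilde K_\varepsilon(s)}{p(s)}\Big|^2\int_0^\infty\rho^{2(\beta-\sigma)}\gamma_1^2\,\frac{d\rho}\rho .$$

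By (*c*), $\tilde K_\varepsilon/p$ is bounded and analytic for $\beta-\eta\le\sigma\le\beta$. By (*b*), its modulus on $\sigma=\beta$ is at most $B_\varepsilon$. Let $\sigma\uparrow\beta$. The three lines theorem, Fatou's lemma and dominated convergence give

$$\int_0^\infty h^{-2\beta}b_1^2\,\frac{dh}h\le B_\varepsilon^2\int_0^\infty\gamma_1^2\,\frac{d\rho}\rho\le B_\varepsilon^2\,UL_U(f)^2+C.$$

The triangle inequality completes the proof. □

We now decompose the kernel. For a function $\psi$ put $\psi_u(x)=e^{-\beta u}\psi(e^ux)$.

**LEMMA 3.** — *There is a continuous radial function $\psi$ with the following properties.*

(i) $|\psi(x)|\le C(1+|x|)^{-d-\eta}$.

(ii) *On all of $\mathbb R^d$, $\psi$ is a polynomial of degree less than $\beta$ plus a function of the form (1.3), with $|\gamma_\psi(\rho)|\le C\min(\rho^\eta,\rho^{-\eta})$. We put $\|\psi\|_*^2=\int_0^\infty\gamma_\psi^2\,d\rho/\rho$.*

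(iii) *There are continuous compactly supported functions $c_i$ on $\mathbb R$ such that $D_i=\int c_i(u)\psi_u\,du$ satisfies*

$$D_i(0)\to K(0),\qquad\|D_i-K\|\to0,\qquad B\|c_i\|\,\|\psi\|_*\to\alpha K(0).$$

*Proof.* — Take

$$\psi(x)=-\frac\kappa{2\pi iS}\int_{(-d/2)}\frac{|x|^s\,ds}{Q(s)\sin\pi\tau s}.$$

The integrand decreases exponentially throughout the strip. Moving the line to $\sigma=-d-\eta$ gives the decay in (i). Moving it to any $\sigma\in[\beta-\eta,\beta+\eta]$ crosses simple poles at 0 and at $\Lambda$. The residues form a polynomial with constant term $\psi(0)=K(0)H(0)$. Differentiating the remaining integral gives

$$\gamma_\psi(\rho)=-\frac\kappa{2\pi iS}\int_{(\sigma)}\frac{p(s)\rho^{s-\beta}\,ds}{Q(s)\sin\pi\tau s},$$

which proves (ii). By Plancherel's formula, (*b*) and (2.2) with $x=\beta$,

$$\|\psi\|_*^2=\frac{\kappa^2d}{\pi S^2\sin\pi\alpha}.$$

For $\varepsilon>0$ let

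$$c^\varepsilon(u)=\frac1{2\pi i}\int_{(\sigma)}\frac{e^{\varepsilon s^2+(\beta-s)u}}{H(s)}\,ds,$$

which does not depend on $\sigma$. In the interior of the strip, $\int c^\varepsilon(u)e^{(s-\beta)u}du$ converges absolutely and equals $e^{\varepsilon s^2}/H(s)$. Hence $D^\varepsilon=\int c^\varepsilon(u)\psi_u\,du$ satisfies $D^\varepsilon(0)=K(0)$, and by Fubini's theorem

$$D^\varepsilon(x)=-\frac\kappa{2\pi iS}\int_{(-d/2)}\frac{e^{\varepsilon s^2}|x|^s\,ds}{\Omega(s)\sin\pi\tau s}.$$

For $\varepsilon=0$ the right side is $K(x)$, by (*a*) and the substitution $s\mapsto-s-d$ in (2.3). Plancherel's formula therefore gives $\|D^\varepsilon-K\|\to0$.

In the same way, (*b*) and (2.2) give $\|c^\varepsilon\|^2\to d/(4\pi\sin\pi\alpha)$. By (2.6),

$$B\|c^\varepsilon\|\,\|\psi\|_*\to\frac{\kappa^2d}{\pi S\sin\pi\alpha}=\alpha K(0).$$

Finally $\|\psi_u\|=e^{-(\beta+d/2)u}\|\psi\|$, and both $c^\varepsilon e^{-\beta u}$ and $c^\varepsilon e^{-(\beta+d/2)u}$ are integrable. So $c^\varepsilon$ can be cut off continuously with an arbitrarily small effect on the three quantities in (iii). □

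When $k=0$ and $\beta\le2$, the function $\psi$ is a multiple of $1/(1+|x|^{2\beta+d})$.

## 3. RESULTS

From now on $u_n=\tau\log n$ and $U=\tau\log N$.

**THEOREM 1.** — *Let $a,L>0$. Use the kernel $K$ of (2.3) and the bandwidth given by*

$$nh^{2\beta+d}=\frac{\alpha\,aV}{r\,B^2L^2}.\tag{3.1}$$

*Then $A(f,\hat f_h)\le C_*a^rL^{2\alpha}$ for every $f\in\mathscr F$ with $f(0)\le a$ and $L(f)\le L$.*

*Proof.* — Write $h=tn^{-\tau}$. Since $K\in L^2$ and $f$ is bounded and continuous at 0,

$$n^rR(f,\hat f_h)\le f(0)Vt^{-d}+t^{2\beta}\Theta(u_n-\log t)^2+o(1).$$

Near $u_n-\log t$, the function $\Theta^2$ and its derivative are $O(n^{2\eta\tau})$, and $2\eta\tau<1$. As $u_{n+1}-u_n=\tau/n+O(n^{-2})$, it follows that

$$\tau\sum_{n\le N}\frac{\Theta(u_n-\log t)^2}n=\int_0^{U-\log t}\Theta^2du+O(1).$$

Lemma 2 gives $A(f,\hat f_h)\le aVt^{-d}+B^2L^2t^{2\beta}$. With the choice (3.1) this equals $(aV/r)^r(B^2L^2/\alpha)^\alpha$, and (2.5) applies. □

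Statements about a fixed density are exposed to superefficiency (Brown, Low and Zhao [4]). The next theorem confines any appreciable gain over $C_*$ to a null set of a prior which depends neither on $n$ nor on the estimate.

**THEOREM 2.** — *Let $a,L,\varepsilon>0$. There are $M$ and a probability $\Pi$ on $\mathscr F(M)$ such that, almost surely, $0<f(0)\le a$ and $L_U(f)\to L$, and such that every sequence of estimates satisfies*

$$\liminf_NA_N(f,f_n)\ge(1-\varepsilon)\,C_*a^rL^{2\alpha}\qquad\text{for }\Pi\text{-almost every }f.$$

*Proof.* — Denote the right side by $\mu$.

*Choice of a direction.* Take $c=c_i$ and $D=D_i$ from Lemma 3. Translating $c$ replaces $D(x)$ by $t^\beta D(x/t)$, where $t>0$ is arbitrary. We have

$$\max_{t>0}\frac{t^{2\beta}D(0)^2}{t^{2\beta+d}\|D\|^2/a+\|c\|^2\|\psi\|_*^2/L^2}=\frac{r^r\alpha^\alpha D(0)^2\,a^rL^{2\alpha}}{\|D\|^{2r}(\|c\|\,\|\psi\|_*)^{2\alpha}}.$$

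By Lemma 3 and (2.5), this tends to $C_*a^rL^{2\alpha}$ as $i\to\infty$. We may also multiply $\psi$ by a constant and divide $c$ by it. So we can fix $\psi$, $c$ and $D=\int c(u)\psi_u\,du$ with

$$\|\psi\|_*=L,\qquad\frac{D(0)^2}{\|D\|^2/a+\|c\|^2}>\mu.\tag{3.2}$$

*The prior.* Let $\varepsilon',\delta>0$ be small. Choose a smooth bounded density $f_0$, equal to $a/(1+\varepsilon')$ near 0 and bounded below by a positive multiple of $(1+|x|)^{-d-\eta}$. Put $\varphi_u=\psi_u-(\int\psi_u)f_0$. By Lemma 3(i), for $u\ge0$,

$$|\varphi_u|\le Ce^{-\beta u}f_0,\qquad\|\varphi_u/\sqrt{f_0}\|\le Ce^{-(\beta+d/2)u}.\tag{3.3}$$

Let the $\xi_j$ be independent with a common compactly supported $C^1$ density of mean 0, variance 1 and Fisher information $J\le1+\varepsilon'$. Such a density is obtained by multiplying the normal density by the square of a wide, even, smooth cutoff and rescaling. Let $\Pi$ be the law of

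$$f_\xi=f_0+\sqrt\delta\sum_{j\ge j_0}\xi_j\varphi_{j\delta}.$$

By (3.3) we can take $j_0$ so large that $|f_\xi/f_0-1|\le\varepsilon'$ for all $\xi$ in the support. Then $f_\xi$ is a density, and $\theta=f_\xi(0)$ lies in $(0,a]$.

The polynomial parts of the $\psi_{j\delta}$ have summable coefficients, because their degree is less than $\beta$. At $|x|=e^{-u}$, the function $\gamma$ of $f_\xi$ equals

$$\sqrt\delta\sum_{j\ge j_0}\xi_j\gamma_\psi(e^{j\delta-u})\tag{3.4}$$

plus a bounded term that vanishes for large $u$. By Lemma 3(ii), all the $f_\xi$ belong to one class $\mathscr F(M)$.

Extending the sum (3.4) to all $j\in\mathbb Z$ changes it by $O(e^{-\eta u})$. The integrals of the square of the extended sum over the intervals $[i\delta,(i+1)\delta]$ form a stationary ergodic sequence with mean $\delta\|\psi\|_*^2$. Hence $L_U(f_\xi)\to L$ almost surely.

*The information inequality.* Put $h=n^{-\tau}$ and $v_j=\sqrt\delta\,c(j\delta-u_n)$. Only finitely many $v_j$ are nonzero, and for large $n$ their indices exceed $j_0$. The derivative of $f_\xi$ in the direction $v$ is

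$$\partial_vf(x)=h^\beta\Big[D^{(n)}(x/h)-h^df_0(x)\int D^{(n)}\Big],\qquad D^{(n)}=\delta\sum_jc(j\delta-u_n)\psi_{j\delta-u_n}.$$

Fix the coordinates $\xi_j$ for which $v_j=0$, and let $E'$ denote expectation over the others. The van Trees inequality [9] states that every estimate $T$ satisfies

$$E'R(f_\xi,T)\ge\frac{(\partial_vf(0))^2}{nE'\int(\partial_vf)^2/f_\xi+J\sum v_j^2}.$$

To obtain it, integrate $T-\theta$ against the derivative of the joint density in the direction $v$, integrate by parts, and apply the Cauchy–Schwarz inequality. These steps are justified here because $f_\xi$ is affine in $\xi$ and comparable to $f_0$.

We have $\partial_vf(0)=n^{-r/2}(D^{(n)}(0)+o(1))$. By Lemma 3(i) and dominated convergence,

$$n\int\frac{(\partial_vf)^2}{f_\xi}\le\frac1{1-\varepsilon'}\int\frac{D^{(n)}(y)^2}{f_0(hy)}\,dy=\frac{1+\varepsilon'}{1-\varepsilon'}\,\frac{\|D^{(n)}\|^2}a+o(1).$$

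As $\delta\to0$, the Riemann sums $D^{(n)}$ converge to $D$ both in $L^2$ and at 0, and $\sum v_j^2\to\|c\|^2$. These convergences are uniform in $n$. By (3.2) we can therefore fix $\varepsilon'$ and $\delta$ so that

$$E'\,n^rR(f_\xi,T)\ge\mu\tag{3.5}$$

for all large $n$, all $T$ and all values of the fixed coordinates.

*Truncation of the estimate.* Let $Z_n$ be a kernel estimate with bandwidth $n^{-\tau}$, whose kernel is bounded, has compact support and reproduces polynomials of degree less than $\beta$. The fourth moments of $Y_n=n^{r/2}(Z_n-\theta)$ are bounded uniformly in $n$ and $\xi$.

Given $f_n$ and $z>0$, let $T_n$ be the point of $[Z_n-zn^{-r/2},Z_n+zn^{-r/2}]$ nearest to $f_n$. Then $n^{r/2}|T_n-\theta|\le z+|Y_n|$. Moreover $|T_n-\theta|\le|f_n-\theta|$ when $|Y_n|\le z$. Thus the functions $W_n(\xi)=n^rR(f_\xi,T_n)$ are uniformly bounded, and

$$W_n(\xi)\le n^rR(f_\xi,f_n)+4z^{-2}E_{f_\xi}Y_n^4.\tag{3.6}$$

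Suppose that $\xi_j=\xi_j'$ whenever $j\delta\le u_n+w$, where $w\ge0$. By (3.3), $|\theta-\theta'|\le Cn^{-r/2}e^{-\beta w}$. Also by (3.3), the $L^2$ distance $\mathcal H$ between the square roots of the two sample densities satisfies

$$\mathcal H^2\le n\big\|\sqrt{f_\xi}-\sqrt{f_{\xi'}}\big\|^2\le Ce^{-(2\beta+d)w}.$$

For any statistic $F$, the Cauchy–Schwarz inequality gives

$$|E_{f_\xi}F-E_{f_{\xi'}}F|\le\mathcal H\,\big(2E_{f_\xi}F^2+2E_{f_{\xi'}}F^2\big)^{1/2}.$$

Taking $F=n^r(T_n-\theta)^2$ and using the bounds on the fourth moments and on $|\theta-\theta'|$, we obtain

$$|W_n(\xi)-W_n(\xi')|\le C_ze^{-\beta w}.\tag{3.7}$$

*Passage to almost every density.* Let $\mathscr B_i$ be the $\sigma$-field generated by the $\xi_j$ with $j\le i$. Put $I_i=\{n:i\delta\le u_n<(i+1)\delta\}$ and $\bar W_i=\sum_{n\in I_i}W_n/n$. The $\bar W_i$ are uniformly bounded. Take an integer $q$ so large that $c(u)=0$ for $|u|\ge q\delta$. For large $i$, (3.5) and (3.7) give

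$$E(\bar W_i\mid\mathscr B_{i-q})\ge\mu\sum_{n\in I_i}\frac1n,\qquad|\bar W_i-E(\bar W_i\mid\mathscr B_{i+q})|\le C_ze^{-\beta q\delta}.$$

Along each residue class of $i$ modulo $2q$, the variables $E(\bar W_i\mid\mathscr B_{i+q})-E(\bar W_i\mid\mathscr B_{i-q})$ are bounded martingale differences. Their averages therefore tend to 0 almost surely. Hence

$$\liminf_NA_N(f_\xi,T_n)\ge\mu-C_ze^{-\beta q\delta}\quad\text{almost surely.}$$

Let $q\to\infty$, apply (3.6), and let $z\to\infty$ through the integers. □

Theorems 1 and 2 together give the following.

**COROLLARY 1.** — *For all $a,L>0$,*

$$\min_{(f_n)}\ \sup\{A(f,f_n):f\in\mathscr F,\ f(0)\le a,\ L(f)\le L\}=C_*a^rL^{2\alpha},$$

*and the linear estimate of Theorem 1 attains the minimum.*

We next remove the knowledge of $a$ and $L$. As in [15] and [3], we insert pilot estimates into the formula for the bandwidth. The difference is that the squared bias coefficient is averaged over the scales coarser than the current one.

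Fix $\varepsilon>0$ and use the kernel $K_\varepsilon$. Let $\tilde f_h$ be the estimate (1.1) based on the first $m=\lceil n/\log n\rceil$ observations. Put

$$\tilde a=\tilde f_{n^{-\tau}},\qquad\tilde\Theta(u)=e^{\beta u}(\tilde f_{e^{-u}}-\tilde a),\qquad\tilde\lambda=\frac1{u_n}\int_0^{u_n-\sqrt{u_n}}\tilde\Theta^2du,$$

$$n\hat h^{2\beta+d}=\frac{\alpha V_\varepsilon}r\cdot\frac{\min(|\tilde a|,u_n)+1/\log u_n}{\min(\tilde\lambda,u_n)+1/\log u_n}.\tag{3.8}$$

Let $f_n^\varepsilon$ be the estimate (1.1) with bandwidth $\hat h$, based on the remaining $n-m$ observations. For the finitely many $n$ with $u_n<3$, put $f_n^\varepsilon=0$. By Lemma 1,

$$C^{(\varepsilon)}=(V_\varepsilon/r)^r(B_\varepsilon^2/\alpha)^\alpha\to C_*\qquad(\varepsilon\to0).$$

**THEOREM 3.** — *Uniformly on each $\mathscr F(M)$,*

$$A_N(f,f_n^\varepsilon)\le C^{(\varepsilon)}f(0)^rL_U(f)^{2\alpha}+o(1).\tag{3.9}$$

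*There is a sequence $f_n^*$, depending only on $\beta$, $k$ and $d$, which satisfies (3.9) with $C_*$ in place of $C^{(\varepsilon)}$. Each $f_n^*$ is a convex combination of two of the estimates $f_n^\varepsilon$.*

*Proof.* — All bounds below are uniform on $\mathscr F(M)$. By Lemma 2, $\Theta$ and $\Theta'$ are bounded. For $u\ge3$ put

$$a(u)=f(0)+\frac1{\log u},\qquad\lambda(u)=\frac1u\int_0^u\Theta^2+\frac1{\log u},\qquad t(u)=\Big(\frac{\alpha V_\varepsilon a(u)}{r\lambda(u)}\Big)^\tau .$$

Then $\lambda$ is bounded, $t^{\pm1}\le C(\log u)^\tau$, and $|(\log t)'|\le C\log u/u$.

The mean square error of $\tilde a$ is at most $Cn^{-r}\log n$. So is the variance of $\tilde f_{e^{-u}}$ for $0\le u\le u_n$. Since $n^{-r}=e^{-2\beta u_n}$,

$$E(\tilde\Theta(u)-\Theta(u))^2\le Cu_ne^{-2\beta\sqrt{u_n}}\qquad(0\le u\le u_n-\sqrt{u_n}).$$

Put $\hat t=n^\tau\hat h$. By Markov's inequality, $\hat t/t(u_n)=1+O(u_n^{-1/2}\log u_n)$ outside an event whose probability decreases faster than every power of $u_n$. On that event, $\hat t$ and $1/\hat t$ are still bounded by a power of $u_n$, by (3.8).

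We also have $\int K_\varepsilon(y)^2(\chi^2f)(hy)\,dy\le f(0)V_\varepsilon+Ch^{\min(1,\beta)}$. Conditioning on the pilot sample, we get

$$n^rR(f,f_n^\varepsilon)\le a(u_n)V_\varepsilon t(u_n)^{-d}+t(u_n)^{2\beta}\,\Theta\big(u_n-\log t(u_n)\big)^2+o(1).$$

Average over $n$ and replace the sum by an integral. In the second term substitute $v=u-\log t(u)$. Both $dv/du$ and $t(u)/t(v)$ are $1+O((\log u)^2/u)$, and the upper limit moves by $O(\log U)$. After inserting the value of $t$, we obtain

$$A_N(f,f_n^\varepsilon)\le\frac{\alpha^{-\alpha}}U\int_3^U\Big(\frac{a(u)V_\varepsilon}r\Big)^r\big[r\lambda^\alpha+\alpha\lambda^{\alpha-1}\Theta^2\big]du+o(1).$$

Since $(u\lambda)'\ge\Theta^2$, the bracket is at most a derivative:

$$r\lambda^\alpha+\alpha\lambda^{\alpha-1}\Theta^2\le\big(u^r(u\lambda)^\alpha\big)'=(u\lambda^\alpha)'.$$

(A similar telescoping is used to tune learning rates in [1].) As $a(u)\to f(0)$ and $\lambda$ is bounded,

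$$A_N(f,f_n^\varepsilon)\le(f(0)V_\varepsilon/r)^r(\lambda(U)/\alpha)^\alpha+o(1).$$

Lemma 2 now gives (3.9).

For the second assertion, choose $N_j$ so that, for $\varepsilon=1/j$, the remainder in (3.9) is at most $1/j$ on $\mathscr F(j)$ when $N\ge N_j$. Since $\sum1/(n\log n)$ diverges, there is a nondecreasing sequence $1\le x_n\to\infty$ with

$$x_{n+1}-x_n=o\Big(\frac1{n\log n}\Big),\qquad x_n\le j-1\quad\text{for }n\le N_j,\ j\ge2.$$

Put $w_j(n)=(1-|x_n-j|)_+$ and $f_n^*=\sum_jw_j(n)f_n^{1/j}$. Write $\Sigma_j(N)=\sum_{n\le N}n^{r-1}R(f,f_n^{1/j})$. Convexity and summation by parts give

$$A_N(f,f_n^*)\log N\le\sum_jw_j(N)\Sigma_j(N)+\sum_{n<N}\sum_j|w_j(n+1)-w_j(n)|\,\Sigma_j(n).$$

For large $n$, every $j$ contributing to the last sum satisfies $j\ge M$ and $n\ge N_j$, so that $\Sigma_j(n)\le C\log n$. The last sum is therefore $o(\log N)$. By the choice of the $N_j$, the first sum is at most $\big(C_*f(0)^rL_U(f)^{2\alpha}+o(1)\big)\log N$. □

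**COROLLARY 2.** — *Identity (1.4) holds, and $f_n^*$ attains the minimum. Moreover, for every sequence of estimates,*

$$\sup_{f\in\mathscr F,\ f(0)L(f)>0}\ \liminf_N\frac{A_N(f,f_n)}{A_N(f,f_n^*)}\ge1.$$

*Proof.* — Theorem 3 gives $A(f,f_n^*)\le C_*f(0)^rL(f)^{2\alpha}$ on $\mathscr F$. For any $(f_n)$ and any $0<\varepsilon<1$, Theorem 2 provides an $f\in\mathscr F$ with $f(0)L(f)>0$ at which $\liminf_NA_N(f,f_n)$ is at least $1-\varepsilon$ times this bound. □

*Remark.* — For $d=1$ and $\beta=k=2$, the densities of Theorem 2 have a bounded second derivative that oscillates at every scale near 0. Some such irregularity is needed: at a density with $f''$ continuous at 0, a fourth order kernel with bandwidth $tn^{-1/5}$ makes $A$ arbitrarily small for large $t$. Thus $C_*$ measures how much bias reduction remains possible when $f''$ is only known to be bounded. Our results do not determine the classical minimax constant over a Hölder ball at a single sample size.

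## REFERENCES

[1] P. AUER, N. CESA-BIANCHI and C. GENTILE, Adaptive and Self-Confident On-Line Learning Algorithms, *J. Comput. System Sci.*, Vol. **64**, 2002, pp. 48-75.

[2] A. BARRON and N. HENGARTNER, Information Theory and Superefficiency, *Ann. Statist.*, Vol. **26**, 1998, pp. 1800-1825.

[3] J. BRETAGNOLLE and J. MIELNICZUK, On Asymptotic Minimaxity of the Adaptative Kernel Estimate of a Density Function, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **25**, 1989, pp. 143-152.

[4] L. D. BROWN, M. G. LOW and L. H. ZHAO, Superefficiency in Nonparametric Function Estimation, *Ann. Statist.*, Vol. **25**, 1997, pp. 2607-2625.

[5] T. CARVALHO CORSO, *A Generalized Three Lines Lemma in Hardy-like Spaces*, Preprint, 2024.

[6] T. CARVALHO CORSO and T. RIED, *On a Variational Problem Related to the Cwikel–Lieb–Rozenblum and Lieb–Thirring Inequalities*, arXiv:2403.04347, 2024.

[7] D. L. DONOHO and R. C. LIU, Geometrizing Rates of Convergence, III, *Ann. Statist.*, Vol. **19**, 1991, pp. 668-701.

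[8] R. H. FARRELL, On the Best Obtainable Asymptotic Rates of Convergence in Estimation of a Density Function at a Point, *Ann. Math. Statist.*, Vol. **43**, 1972, pp. 170-180.

[9] R. D. GILL and B. Y. LEVIT, Applications of the van Trees Inequality: a Bayesian Cramér–Rao Bound, *Bernoulli*, Vol. **1**, 1995, pp. 59-79.

[10] D. HUNDERTMARK, P. KUNSTMANN, T. RIED and S. VUGALTER, Cwikel's Bound Reloaded, *Invent. Math.*, Vol. **231**, 2023, pp. 111-167.

[11] M. S. PINSKER, Optimal Filtering of Square-Integrable Signals in Gaussian Noise, *Problems Inform. Transmission*, Vol. **16**, 1980, pp. 120-133.

[12] J. RISSANEN, Universal Coding, Information, Prediction, and Estimation, *IEEE Trans. Inform. Theory*, Vol. **30**, 1984, pp. 629-636.

[13] J. SACKS and W. STRAWDERMAN, Improvements on Linear Minimax Estimates, in *Statistical Decision Theory and Related Topics III*, Vol. **2**, Academic Press, 1982, pp. 287-304.

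[14] J. SACKS and D. YLVISAKER, Asymptotically Optimum Kernels for Density Estimation at a Point, *Ann. Statist.*, Vol. **9**, 1981, pp. 334-346.

[15] M. WOODROOFE, On Choosing a Delta-Sequence, *Ann. Math. Statist.*, Vol. **41**, 1970, pp. 1665-1671.

[16] E. H. YOUNG, *The Augmented van Trees Inequality*, arXiv:2603.04686, 2026.
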